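# Online Similarity Mappings with Limited Turnover

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of repeatedly mapping $A$ objects to $m$ of $B$ possible prototypes when at most $R$ prototypes may be replaced between rounds, so that $k=m-R$ must be kept. For cost sequences fixed in advance, large $m$, and $A,B\ge m^3$, we determine the minimax expected regret up to polylogarithmic factors, for every $R$ and every horizon $T$. When $T\ge m^{5/2}$, it is $\sqrt{T(1+k^{3/2}/R)}$ per object. Thus about $m^{2/3}$ prototypes can be kept for free, keeping one percent of them costs a factor $m^{1/4}$, and replacing one at a time costs a factor $m^{3/4}$. The lower bound holds for computationally unbounded learners, and already for clustering or feature selection with binary data. The algorithm attaining the upper bound is not claimed to be efficient.

## 1. Introduction

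Clustering, feature selection and sensor placement all ask for a few prototypes and an assignment of objects to them. Rakhlin, Abernethy and Bartlett (2007) posed this task as an online game, in which the learner competes with the best fixed map having at most $m$ values. Their algorithm, Randomized Map Prediction (RMP), draws its prototypes afresh on every round. They count this freedom as an advantage over the method of Levi and Ullman (2006), which exchanges features one at a time, but they do not quantify the advantage.

In this paper we ask how much of the freedom can be given up. The learner may replace at most $R$ prototypes per round. Replacements are otherwise free, and objects may be reassigned at will. Such a limit arises in several ways.

1. **Online Feature Selection:** A predictor built on the selected features may require that some of its inputs survive each update.
2. **Dynamic Resource Allocation:** Only a limited number of sensors can be moved in one time step.
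3. **Warm-Started Sampling:** RMP finds its prototypes by a random walk that swaps one element per step. Continuing the walk for $R$ steps from the previous round's set obeys the limit.

Without the limit, the regret per object is $O(\sqrt{T\ln B})$ whatever the value of $m$. This follows by regularizing the marginals of the map, as in Koolen et al. (2010) and Audibert et al. (2014). One might expect a mild limit to be harmless. We show that, for large problems and long horizons, it stops being harmless once about $m^{2/3}$ prototypes must be kept.

The closest earlier work concerns switching costs. With $N$ experts and a price $c\ge1$ per switch, the minimax regret is of order $\sqrt{cT\ln N}$ (Kalai & Vempala, 2005; Geulen et al., 2010; Altschuler & Talwar, 2018). Treating maps as experts gives an upper bound for our problem, but it is loose by polynomial factors. The corresponding lower bound does not transfer, because the costs of different maps cannot be set independently. Agarwal et al. (2023) reduce switching in online convex optimization by adding a strongly convex term to exponential weights, and our algorithm similarly combines two regularizers. Fotakis et al. (2021) and Christou et al. (2023) study online clustering, the latter with moving costs. They seek multiplicative approximations in a model where clients are assigned after they are seen.

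Our contributions are a lower bound and an algorithm that matches it up to polylogarithmic factors. The algorithm stabilizes only a core of the prototypes. The lower bound builds a clustering problem whose good prototype sets are almost disjoint, with a penalty for everything in between. It uses probabilistically checkable proofs, but no complexity assumption. Fleming and Yoshida (2024) earlier used such proofs for unconditional lower bounds on the sensitivity of offline algorithms.

## 2. Formal Setting

An *action* is a pair $(S,\pi)$ with $S\subseteq[B]$, $|S|=m$ and $\pi:[A]\to S$. Let $\Pi_m$ be the set of maps that occur in actions. On round $t$ the learner chooses $(S^t,\pi^t)$, then sees the costs $c^t_{i,j}\in[0,1]$ and pays $\ell^t(\pi^t)$, where
$$\ell^t(\pi)=\frac1A\sum_{i=1}^A c^t_{i,\pi(i)}.$$
The costs are fixed in advance. For a given $R\in[m]$, the learner must always satisfy
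$$|S^t\setminus S^{t-1}|\le R .\tag{1}$$
Let $\mathcal V$ be the minimax value, over randomized learners satisfying (1), of the expected regret
$$\mathbb E\sum_{t=1}^T\ell^t(\pi^t)-\min_{\pi\in\Pi_m}\sum_{t=1}^T\ell^t(\pi).$$

The *binary clustering game* is the special case in which $A=B=K$, round $t$ reveals a vector $v^t\in\{\pm1\}^K$, and $c^t_{i,j}=\mathbf 1[v^t_i\ne v^t_j]$. This is both the clustering and the feature selection problem of Rakhlin et al. (2007), restricted to binary data.

Put
$$k=m-R,\qquad \mu=\frac kR,\qquad L_*=\min\left\{T,\ \mu^{2/3}T^{1/3},\ \mu\sqrt k\right\}.$$

**Theorem 2.1** *For all $A,T\ge1$, $B\ge\max\{m,2\}$ and $R\in[m]$,*
$$\mathcal V\le4\sqrt{T(1+L_*)\ln B}.$$

**Theorem 2.2** *There are constants $C$ and $m_0$ such that, for all $m\ge m_0$, $R\in[m]$ and $T\ge1$,*
$$\mathcal V\ge\frac{\sqrt{T(1+L_*)}}{\log^C m}.$$
*This holds in the binary clustering game whenever $K\ge m^3$, and for arbitrary costs whenever $A,B\ge m^3$.*

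If $T\ge m^{5/2}$, then $L_*=k^{3/2}/R$. Under the assumptions of Theorem 2.2, and up to factors polylogarithmic in $B$, the two theorems then give the following rates.

| Prototypes that must be kept | Regret per object |
|---|---|
| $k\le m^{2/3}$ | $\sqrt T$ |
| $m^{2/3}\le k\le m/2$ | $k^{3/4}m^{-1/2}\sqrt T$ |
| $k\ge m/2$ | $m^{3/4}R^{-1/2}\sqrt T$ |

Section 3 proves Theorem 2.1, and Section 4 proves Theorem 2.2.

## 3. Core Map Prediction Algorithm

Let $h=k$ if $k\le m/2$, and $h=m$ otherwise, so that $h\le 2k$. A *plan* is a triple $(Z,S,\pi)$, where $(S,\pi)$ is an action and the *core* $Z\subseteq S$ has $h$ elements. Only changes of the core have to be paid for.

**Lemma 3.1** *Any sequence of plans can be converted online into actions satisfying (1), at an additional cost of at most $2\mu$ per change of core.*

*Proof.* Suppose $k\le m/2$. If $Z^t=Z^{t-1}$, play the plan. Otherwise let $j=|Z^{t-1}\setminus S^t|\le k$. The set $S^t\setminus(Z^t\cup Z^{t-1})$ has at least $R-k+j\ge j$ elements. Replace its $j$ least used elements by $Z^{t-1}\setminus S^t$, and reassign their objects arbitrarily. For $j\ge1$ this affects a fraction at most $j/(R-k+j)\le\mu$ of the objects. The set played on round $t$ contains $Z^{t-1}\cup Z^t$, so consecutive sets share $k$ elements.

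Suppose $k>m/2$, so that $Z^t=S^t$. On each round make up to $R$ swaps toward $S^t$. Play the planned map if $S^t$ has been reached, and any available map otherwise. Each change of core spoils at most $m/R\le2\mu$ rounds. ∎

For a distribution $P$ on plans, let $p$ be the law of $Z$ and $x_i$ the law of $\pi(i)$. Define
$$\Psi(P)=\alpha\,\mathrm{KL}(p\,\|\,\mathrm{unif})+\frac\beta A\sum_{i=1}^A\mathrm{KL}(x_i\,\|\,\mathrm{unif}).$$
Its values lie in $[0,(\alpha h+\beta)\ln B]$.

**Algorithm 1** Core Map Prediction

1. Input: round $t$; parameters $\alpha\ge0$ and $\beta>0$.
2. Let $P^t$ minimize $\sum_{s<t}\mathbb E_P\,\ell^s(\pi)+\Psi(P)$, and let $p^t,x_i^t$ be its marginals.
3. Draw $Z^t\sim p^t$, maximally coupled with $Z^{t-1}\sim p^{t-1}$.
4. Draw the rest of the plan from $P^t$, conditioned on $Z^t$.
5. Output the action given by Lemma 3.1.

*Proof of Theorem 2.1.* Let $\Delta^2=\frac1A\sum_i\|x_i^{t+1}-x_i^t\|_1^2$. Negative entropy is $1$-strongly convex in the $\ell_1$ norm. Adding the resulting optimality inequalities for $P^t$ and $P^{t+1}$ gives
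$$\alpha\|p^{t+1}-p^t\|_1^2+\beta\Delta^2\le\mathbb E_{P^t}\ell^t-\mathbb E_{P^{t+1}}\ell^t\le\frac\Delta2 .$$
Hence $\Delta\le1/(2\beta)$, and the middle expression is at most $1/(4\beta)$. By the be-the-leader inequality (Kalai & Vempala, 2005), the plans have expected regret at most
$$(\alpha h+\beta)\ln B+\frac T{4\beta}.\tag{2}$$
If $k=0$, taking $\alpha=0$ gives regret $\sqrt{T\ln B}$. Assume from now on that $k\ge1$.

Since $\Delta/2-\beta\Delta^2\le1/(16\beta)$, the core changes on each round with probability
$$\tfrac12\|p^{t+1}-p^t\|_1\le\frac1{8\sqrt{\alpha\beta}}.$$
Take $\alpha=\beta/h$ and apply Lemma 3.1. The regret is at most $2\beta\ln B+(1+\mu\sqrt h)T/(4\beta)$, and optimizing $\beta$ gives
$$\mathcal V\le\sqrt{2\left(1+\mu\sqrt{2k}\right)T\ln B}.\tag{3}$$

Alternatively, split the rounds into $n=\min\{T,\lceil(T/\mu)^{2/3}\rceil\}$ blocks of length at most $\lceil T/n\rceil$. Use one plan per block, obtained with $\alpha=0$ from the block costs divided by $\lceil T/n\rceil$. By (2) and Lemma 3.1,
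$$\mathcal V\le\lceil T/n\rceil\sqrt{n\ln B}+2\mu(n-1)\le\sqrt{T\ln B}+\left(2+\sqrt{\ln B}\right)\mu^{1/3}T^{2/3}.\tag{4}$$
The bounds $\mathcal V\le T$, (4) and (3) cover the three possible values of $L_*$. ∎

## 4. A Hard Clustering Problem

The next proposition says that binary clustering can simulate a game on a cube of nearly $m$ dimensions. Each coordinate of a vertex affects the cost by about $1/\sqrt D$, where $D$ is the dimension, and different vertices need almost disjoint prototypes.

**Proposition 4.1** *There is a constant $C_1$ such that the following holds for all large $m$, with $\lambda=\log^{C_1}m$. Let $K\ge m^3$, let $D\le m/\lambda$ be a power of two, and put $\gamma=1/(\lambda\sqrt D)$. There exist*

- *a set $\Sigma\subseteq\{\pm1\}^D$ with $\Sigma=-\Sigma$ and $|\Sigma|\ge2^{D-1}$,*
- *distributions $\mathcal D_{d,\zeta}$ on $\{\pm1\}^K$, for $d\in[D]$ and $\zeta=\pm1$,*
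- *a number $c_0$, and for each action a label $\sigma\in\Sigma$ and a defect $e\ge0$,*

*with the following properties.*

*(a) For every action and all $d,\zeta$, the expected cost under $\mathcal D_{d,\zeta}$ is at least $c_0-\gamma\zeta\sigma_d+e/(\lambda m)$.*

*(b) For each $\sigma\in\Sigma$, there is a map whose expected cost equals $c_0-\gamma\zeta\sigma_d$ for all $d,\zeta$.*

*(c) Two actions with different labels satisfy $|S\cap S'|\le e+e'+\lambda D$.*

We first deduce the lower bound and then give the construction.

### 4.1. Proof of Theorem 2.2

We use blocks with random signs, as is customary for switching costs (Geulen et al., 2010; Altschuler & Talwar, 2018). Choose $D,L$ with $DL\le T$, and let $J=\lfloor T/(DL)\rfloor$ and $T'=DJL$. The first $T'$ rounds form $DJ$ epochs of length $L$, with $J$ epochs for each $d\in[D]$. Each epoch receives an independent fair sign $\zeta$, and its data are drawn independently from $\mathcal D_{d,\zeta}$. The remaining rounds have zero cost. It suffices to bound the regret averaged over this random sequence.

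**The best map.** Let $W_d$ be the sum of the signs of the epochs for $d$. Khintchine's inequality gives $\mathbb E|W_d|\ge\sqrt{J/2}$. With ties broken randomly, $\mathrm{sign}(W)$ is uniform on the cube and independent of $(|W_d|)_d$. It lies in $\Sigma$ with probability at least $1/2$. Also $\max_{\sigma\in\Sigma}\langle\sigma,W\rangle\ge0$ always, because $\Sigma=-\Sigma$. Applying (b) conditionally on the signs, the best map has expected cost at most
$$c_0T'-\gamma LD\sqrt{J/8}.\tag{5}$$

**The learner.** If $D=L=1$, each action is independent of the current sign. By (a), the learner pays at least $c_0T'$ in expectation, so
$$\mathcal V\ge\frac{\sqrt T}{3\lambda}.\tag{6}$$

Now suppose that
$$2^{12}\le D\le\frac k{4\lambda},\qquad1\le L\le\min\left\{\frac{\mu\sqrt D}{128},\frac TD\right\}.\tag{7}$$
Call a round *regular* if its action has defect at most $k/8$. By (c), the sets on two regular rounds with different labels share at most $k/2$ prototypes. They therefore differ in at least $R+k/2$. By (1), the number of rounds strictly between them is at least $\mu/2$. As it is a positive integer, it is at least $\max\{1,\mu/2\}$.

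Let $\tau^t$ be the label of the latest regular round up to and including $t$, or the zero vector if there is none. We have $k\sqrt D/m\ge32$. For $k>m/2$ this follows from $D\ge2^{12}$. For $k\le m/2$ it follows from $k/m\ge\mu/2$ and $\mu\sqrt D\ge128$. Thus $2\gamma\le k/(16\lambda m)$. By (a), given the signs and the chosen action, the expected cost on round $t$ is at least
$$c_0-\gamma\zeta\tau^t_d+\frac k{16\lambda m}\mathbf 1[t\text{ is irregular}].\tag{8}$$

Let $Y$ count the changes of $\tau^t$. The value of $\tau^t$ on the first round of an epoch is independent of that epoch's sign. Replacing $\tau^t$ by this value alters the sum of (8) over the epoch by at most $2\gamma L$, and only if $\tau^t$ changes during the epoch. So the middle terms of (8) total at least $-2\gamma L\,\mathbb EY$ in expectation.

Every change except possibly the first is preceded by its own run of at least $\max\{1,\mu/2\}$ irregular rounds. The last terms of (8) over such a run total at least
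$$\frac k{16\lambda m}\max\{1,\mu/2\}\ge\frac\mu{64\lambda}\ge2\gamma L .$$
Hence the learner pays at least $c_0T'-2\gamma L$ in expectation. Comparing with (5), and using $J\ge T/(2DL)$,
$$\mathcal V\ge\gamma L\left(D\sqrt{J/8}-2\right)\ge\frac{\gamma LD\sqrt J}4\ge\frac{\sqrt{LT}}{6\lambda}.\tag{9}$$

**Choice of parameters.** If $k<2^{14}\lambda$, then $L_*\le k^{3/2}/R\le1$ for large $m$, and (6) suffices. Otherwise let $D$ be the largest power of two not exceeding
$$\max\left\{2^{12},\ \min\left\{(T/\mu)^{2/3},\ k/(4\lambda)\right\}\right\}.$$
Then $D$ satisfies (7), $\mu\sqrt D\ge L_*/\sqrt{8\lambda}$ and $T/D\ge2^{-12}L_*$. The upper limit on $L$ in (7) is therefore at least $2^{-12}L_*/\sqrt\lambda$. If this limit is below $1$, use (6). Otherwise let $L$ be its integer part, and use (6) and (9). This proves the claim for binary clustering.

For arbitrary costs, take $K=\min\{A,B\}$. If $A>K$, repeat each row $\lfloor A/K\rfloor$ times and give the leftover rows zero cost. Following the learner on a random copy of the rows reduces this game to the original, with a loss of at most a factor two. If $B>K$, append columns of cost $1/2$. In Section 4.3 these behave as idle prototypes, so Proposition 4.1 remains valid. ∎

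### 4.2. A Locally Checkable Code

We use three standard facts. Distances in this subsection are Hamming distances.

*Short proofs of proximity* (Ben-Sasson & Sudan, 2008; Dinur, 2007; see also Mie, 2009). Fix $\delta>0$. For every Boolean circuit of size $s$, inputs included, there is a list of $s\log^{O(1)}s$ tests, each reading $O(1)$ input or auxiliary bits. Every accepted input has an extension passing all tests. An input at relative distance more than $\delta$ from every accepted input fails at least half of the tests under every extension.

*Expander codes* (Sipser & Spielman, 1996). There is $\delta>0$ such that, for all large $N$, some $N\times2N$ matrix $M$ over $\mathbb F_2$ with bounded row and column weights satisfies $|Mz|\ge|z|$ whenever $|z|\le2\delta N$.

*Expander graphs* (see Papadimitriou & Yannakakis, 1991; Dinur, 2007). On any number of vertices there is a bounded-degree multigraph in which every set $I$ of at most half the vertices has at least $|I|$ outgoing edges.

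**Lemma 4.2** *Let a nonempty set $X\subseteq\{0,1\}^N$ be decided by a circuit of size $N\log^{O(1)}N$. There is a CNF formula on $N\log^{O(1)}N$ variables, $N$ of them designated, whose clause lengths and occurrence counts are bounded by a constant $q\ge2$. Every $x\in X$ extends to a satisfying assignment. If an assignment violates $F$ clauses, its designated part is within distance $3F$ of $X$.*

*Proof.* The kernel of $M$ has dimension at least $N$, so it projects onto all of $\{0,1\}^N$ on some $N$ coordinates. Designate these. Let $X'$ consist of the kernel vectors whose designated part lies in $X$. It is decided by a circuit of size $N\log^{O(1)}N$.

Impose the parity checks of $M$ and the proximity tests for $X'$, repeating the list of tests until it has length at least $4N$. Consider an input at distance $j$ from $X'$. If $j\le2\delta N$, it fails at least $j$ parity checks. Otherwise it fails at least $2N\ge j$ tests. Write each constraint as a bounded number of clauses.

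To bound occurrences, we use the expander replacement of Papadimitriou and Yannakakis (1991). Give each occurrence its own copy of the variable, and join the copies and the original by equality clauses along an expander. If $F$ clauses are violated, at most $F$ variables disagree with the majority of their expander. The majority assignment then violates at most $2F$ of the old clauses. Its designated part is within $2F$ of $X$, and within $F$ of the given designated part. ∎

We now choose the set $X$. Let $n=\lceil m/\log^{C_2}m\rceil$ for a large constant $C_2$. Taking $C_1\ge C_2$ ensures $D\le n$. Let $H$ be a $D\times D$ Sylvester–Hadamard matrix, and put
$$\Lambda=\sqrt{2D\ln(4D)},\qquad\Sigma=\{\sigma\in\{\pm1\}^D:\|H\sigma\|_\infty\le\Lambda\}.$$
Hoeffding's inequality and a union bound give $|\Sigma|\ge2^{D-1}$. For $\sigma\in\Sigma$, the binary string $x(\sigma)$ has three parts.

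1. The bits of $\sigma$.
2. A list of $n$ *tags*. These are the values, at $n$ fixed distinct points, of the polynomial with coefficients $(1+\sigma_d)/2$, $d\in[D]$, over a prime field of size between $n$ and $2n$. Each tag has $b$ bits, where $2^b<4n$. Distinct vectors $\sigma$ share fewer than $D$ tags.
3. The binary digits of the positive and negative parts of each entry of $H\sigma$, using $\lfloor\log_2\Lambda\rfloor+1$ digits per part. This whole list is repeated $r=\lfloor n/D\rfloor$ times.

Define a vector $h_d$ as follows. On a digit of weight $2^l$ in entry $a$ of $H\sigma$, it equals $\pm H_{a,d}2^l/\Lambda$, with the sign $+$ for the positive part and $-$ for the negative part. Elsewhere it is zero. Since $H^\top H=DI$,
$$\|h_d\|_\infty\le1,\qquad\langle h_d,x(\sigma)\rangle=\frac{rD}\Lambda\,\sigma_d,\qquad rD\ge\frac n2.\tag{10}$$

The strings $x(\sigma)$ have length between $n$ and $O(n\log n)$. The fast Hadamard transform and fast multipoint evaluation (von zur Gathen & Gerhard, 2013) give a circuit of size $n\log^{O(1)}n$ for $X=\{x(\sigma):\sigma\in\Sigma\}$. Apply Lemma 4.2, choosing $C_2$ so that the formula has at most $m$ variables and $m\ge bn$.

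Next form $m$ *groups* of $b+1$ Boolean variables each. One variable of each group is a variable of the formula, or is unconstrained if none remain. The other $b$ variables of group $g$ are tied by equality clauses to the designated bits of tag $g\bmod n$. Each tag is thus copied into at most $s=\lceil m/n\rceil$ groups.

Place the $b$ designated bits of tag $a$ in distinct groups congruent to $a+1$ modulo $n$. Then no clause contains two variables of the same group. The enlarged formula has $O(m\log m)$ clauses, and each group meets $O(b+s)$ of them.

### 4.3. Proof of Proposition 4.1

Clauses will become objects to be served, as in the usual reductions from covering to facility location (Guha & Khuller, 1999). Here the costs must also arise from binary data.

**The objects.** On each round, draw an independent hidden fair sign for every literal. Independently of the other objects, object $i$ copies the sign of literal $z$ with probability $w_{i,z}$. With the remaining probability it uses a fresh fair sign. Thus
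$$\mathbb E[v_iv_j]=\sum_zw_{i,z}w_{j,z}\qquad(i\ne j).$$
Put $\theta=1/(16q(b+1))$ and $\rho=\theta/(b+1)$. The parameter $\epsilon\in(0,1]$ is chosen at the end. The distribution $\mathcal D_{d,\zeta}$ has three kinds of objects.

- *Candidates.* For each group, and each of the $Q=2^{b+1}<8m$ assignments to it, there is one object. It has weight $1/(b+1)$ on each of the group's literals that this assignment makes true.
- *Clients.* Each clause has $\Gamma$ objects, with weight $\theta$ on each literal of the clause. Each variable has $\Gamma$ objects, called its *anchors*, with weight $\theta$ on both of its literals. The exception is that the anchors of a designated variable $j$ have weight $\theta(1+\epsilon\zeta h_{d,j})$ on the positive literal.
- *Idle objects.* The remaining objects have all weights zero.

Take $\Gamma$ as large as $K$ permits. Since $K\ge m^3$, we have $\Gamma=\Omega(K/(m\log m))$. In particular, for large $m$,
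$$\Gamma\ge4(q+3)Q/\rho.\tag{11}$$

A client is *served* if it is mapped to a candidate with which it shares a literal. They then share exactly one literal, and their correlation is $\rho$, apart from the term in $\epsilon$. Two distinct clients have correlation at most $q(2\theta)^2=\rho/4$. By symmetry, the correlations of a candidate with all $Q$ candidates of its group, itself included, sum to a fixed number $\kappa$.

**The cost of an action.** Fix $(S,\pi)$, and let $G=\sum_i\mathbb E[v_iv_{\pi(i)}]$. The expected cost is $1/2-G/(2K)$. Let $U$ be the number of unserved clients, and $u$ the number of groups with no candidate in $S$. All anchors of those groups are unserved, so $u\le U/\Gamma$. Since $|S|=m$, at most $u$ groups have several candidates in $S$, and at most $u$ prototypes are not candidates.

Call a group *proper* if it has exactly one candidate in $S$. At most $2u$ groups are improper. At most $qu$ groups contain a literal of a client that belongs to $S$. The candidates of each such group, proper or not, contribute at most $Q$ to $G$, as do those of each improper group. The candidates of every other group contribute at most $\kappa$.

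Non-candidates mapped to themselves contribute at most $u$ in total. Every other unserved client contributes at most $\rho/4$, and every other idle object contributes zero.

For a designated variable $j$, let $y_j$ be the fraction of its anchors mapped to candidates containing its positive literal. With $N_c$ clients in all, we obtain
$$G\le m\kappa+(q+3)Qu+\rho N_c-\tfrac34\rho U+\rho\Gamma\epsilon\zeta\langle h_d,y\rangle .$$
By (11), $(q+3)Qu\le\rho U/4$. Put $c_0=1/2-(m\kappa+\rho N_c)/(2K)$ and $\nu=\rho\Gamma/(2K)$. Then
$$\mathbb E\,\ell(\pi)\ge c_0+\nu\left(\frac U{2\Gamma}-\epsilon\zeta\langle h_d,y\rangle\right).\tag{12}$$

**Label and defect.** Assign the variables of each proper group according to its prototype, and set all other variables to zero. If a violated clause meets only proper groups, all of its clients are unserved. The number $F$ of violated clauses therefore satisfies
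$$F\le U/\Gamma+O((b+s)u).$$
By Lemma 4.2, the designated part is within distance $3F$ of some $x(\sigma)$. Fix such a $\sigma$ as the label.

Call a prototype *sound* if it is the candidate of a proper group and carries the tag that $\sigma$ prescribes for that group. The defect $e$ is the number of prototypes that are not sound. A wrong tag comes from a violated equality clause or from a wrong designated bit, so
$$e\le2u+F+3Fs.$$
In a proper group, $y_j$ differs from the assigned value by at most the fraction of unserved anchors of $j$. Each improper group holds at most one designated variable. Hence
$$\|y-x(\sigma)\|_1\le U/\Gamma+2u+3F.$$
Both right-hand sides are at most $\lambda_1U/\Gamma$, for some $\lambda_1=\log^{O(1)}m$ with $\lambda_1\ge1$.

**Properties (a)–(c).** Set $\epsilon=\gamma\Lambda/(\nu rD)$. Uniformly in $D$ and $K$, we have $\nu\ge1/(m\log^{O(1)}m)$ and $rD/\Lambda\ge m/(\sqrt D\log^{O(1)}m)$. So we can choose $C_1$ large enough that
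$$\epsilon\le\frac1{4\lambda_1},\qquad\frac\nu{4\lambda_1}\ge\frac1{\lambda m},\qquad s\le\lambda .$$
By (10) and (12),
$$\mathbb E\,\ell(\pi)\ge c_0-\gamma\zeta\sigma_d+\frac{\nu U}{4\Gamma}\ge c_0-\gamma\zeta\sigma_d+\frac e{\lambda m},$$
which is (a).

For (b), extend $x(\sigma)$ to a satisfying assignment and let $S$ consist of the $m$ candidates it specifies. Serve every client, map each candidate to the prototype of its group, and map the idle objects arbitrarily. Then $U=0$, $y=x(\sigma)$, and (12) is an equality for all $d,\zeta$.

For (c), a prototype that is sound for two actions with different labels lies in a group where their tags agree. There are fewer than $Ds\le\lambda D$ such groups, and each supplies at most one such prototype. Every other common prototype is counted by $e$ or $e'$. ∎

## 5. Applications

Throughout this section $m$ is large, there are $K\ge m^3$ features or data points, and rates are given up to factors polylogarithmic in $K$.

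### 5.1. Online Feature Selection

A learner that exchanges one feature per round has $R=1$. Its minimax regret per feature is
$$\min\left\{T,\ m^{1/3}T^{2/3},\ m^{3/4}\sqrt T\right\},$$
compared with $\sqrt T$ for a learner that may change all of its features. The advantage suggested by Rakhlin et al. (2007) is therefore real, and it does not fade with time. It is a factor $m^{3/4}$ for every $T\ge m^{5/2}$. For such horizons, a factor $m^{1/4}$ remains even if 99% of the features may be replaced on every round.

Their own guarantee for RMP is of order $\sqrt{T(m\ln(K/m)+K\ln m)}$ per feature. Theorem 2.1 gives a smaller bound even with $R=1$, although only in expectation and for costs fixed in advance.

### 5.2. Online Data Clustering

Rakhlin et al. (2007) leave open how many steps their random walk should take, and from which set it should start. Suppose it starts from the previous round's prototypes and takes $R\le m$ steps. Theorem 2.2 then applies, whatever the proposal rule, acceptance rule or learning rate, as long as each step swaps at most one prototype.

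For $T\ge m^{5/2}$, such a walk can attain the unconstrained rate in the worst case only if $R\ge m-\tilde O(m^{2/3})$. This conclusion requires no assumption about mixing times.

## 6. Conclusions

The number of prototypes does not affect the $\sqrt{T\ln B}$ regret bound for similarity mappings until their turnover is limited. For fixed cost sequences, large $m$ and $A,B\ge m^3$, we have determined the effect of every such limit at every horizon, up to polylogarithmic factors. Over long horizons the threshold lies at about $m^{2/3}$ retained prototypes.

The exact logarithmic factors remain open, as does the rate when $B$ is close to $m$. It would also be interesting to know whether clustering problems with more geometric structure admit faster rates.

## References

Agarwal, N., Kale, S., Singh, K., & Thakurta, A. (2023). Improved differentially private and lazy online convex optimization. arXiv:2312.11534.

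Altschuler, J., & Talwar, K. (2018). Online learning over a finite action set with limited switching. *COLT*.

Audibert, J.-Y., Bubeck, S., & Lugosi, G. (2014). Regret in online combinatorial optimization. *Mathematics of Operations Research*, *39*.

Ben-Sasson, E., & Sudan, M. (2008). Short PCPs with polylog query complexity. *SIAM Journal on Computing*, *38*.

Christou, D., Skoulakis, S., & Cevher, V. (2023). Efficient online clustering with moving costs. *NeurIPS*.

Dinur, I. (2007). The PCP theorem by gap amplification. *Journal of the ACM*, *54*.

Fleming, N., & Yoshida, Y. (2024). Sensitivity lower bounds for approximation algorithms. arXiv:2411.02744.

Fotakis, D., Piliouras, G., & Skoulakis, S. (2021). Efficient online learning for dynamic k-clustering. *ICML*.

Geulen, S., Vöcking, B., & Winkler, M. (2010). Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*.

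Guha, S., & Khuller, S. (1999). Greedy strikes back: Improved facility location algorithms. *Journal of Algorithms*, *31*.

Kalai, A., & Vempala, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, *71*.

Koolen, W. M., Warmuth, M. K., & Kivinen, J. (2010). Hedging structured concepts. *COLT*.

Levi, D., & Ullman, S. (2006). Learning to classify by ongoing feature selection. *Canadian Conference on Computer and Robot Vision*.

Mie, T. (2009). Short PCPPs verifiable in polylogarithmic time with O(1) queries. *Annals of Mathematics and Artificial Intelligence*, *56*.

Papadimitriou, C. H., & Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, *43*.

Rakhlin, A., Abernethy, J., & Bartlett, P. L. (2007). Online discovery of similarity mappings. *ICML*.

Sipser, M., & Spielman, D. A. (1996). Expander codes. *IEEE Transactions on Information Theory*, *42*.

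von zur Gathen, J., & Gerhard, J. (2013). *Modern computer algebra* (3rd ed.). Cambridge University Press.
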